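# PROVABLE EMERGENCE OF STRATEGIC IN-CONTEXT LEARNING FROM SELF-PLAY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Existing guarantees for in-context game playing under bandit feedback rely on distillation: a Transformer imitates an algorithm that is already known to converge. We show that the teacher can be removed. Two models are pre-trained only to maximize their total reward, with an entropy bonus, over $T$ rounds of a zero-sum game drawn from an arbitrary prior. Each sees only its own actions and a slightly noisy copy of the rewards. For most noise levels, the solution of this pre-training problem learns a Nash equilibrium of the hidden game in context, with expected duality gap $\tilde O(T^{-1/24})$ both in the last round and on average. For finite priors, convergence also holds without noise. The bonus is necessary: without it, learning can take $\Omega(\sqrt T)$ rounds, so longer pre-training trajectories delay it. Our main tool is an identity equating the derivative of the pre-training value in the noise level with the total influence of the context tokens.

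## 1 INTRODUCTION

In in-context reinforcement learning, a frozen sequence model improves at a new task by reading its own interaction history (Laskin et al., 2023; Lee et al., 2023; Lin et al., 2024). Shi et al. (2024) brought this theory to zero-sum games by distilling V-learning into two Transformers. Their equilibrium is extracted by a sampler outside the networks. Anonymous (n.d.), the starting point of the present work, asks whether Transformers can play games with no external mechanism, and removes the sampler by distilling online mirror descent instead.

One external ingredient remains. In both works the ability to reach equilibrium is copied from a teacher, whereas a system trained on its own interactions has only rewards. This leads to our question:

**Do models that are pre-trained only to win learn to play Nash equilibria in context?**

With one agent the answer is easy. A reward-optimal model earns as much as any bandit algorithm, so it must usually play a nearly optimal action. In a game, this comparison determines only the total payoff, and the two players' mistakes can cancel. Moreover, a patient player may decline to exploit a mistake, because exploiting it teaches the opponent. Our results are as follows.

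1. For every prior over zero-sum games and most noise levels, entropy-regularized self-play produces uncoupled learners that have low regret against each other and whose last iterate is an approximate Nash equilibrium (Theorem 4.2). No teacher, equilibrium label, regret loss or output averaging is used. To our knowledge, this is the first guarantee of its kind.
2. Technically, we prove that the total influence of the reward tokens on the optimal models is only logarithmic in $T$ (Theorem 4.1).
3. For finite priors, the noise can be removed (Theorem 4.3). The entropy bonus cannot: it reduces the learning time from $\Omega(\sqrt T)$ to $\mathrm{polylog}(T)$ rounds (Theorem 4.4).
4. The main theorem extends to episodic Markov games, with constants polynomial in the size of the game tree (Theorem 4.5).

## 2 RELATED WORKS

**Provable In-context Learning** Reward-based pre-training of recurrent learners goes back to Duan et al. (2016). Like Lee et al. (2023), who treat single-agent supervised pre-training, we study what the optimum of a training objective must do. The closest teacher-free result for games is that of Park & Ozdaglar (2026), who exhibit stationary points of a regret loss at which one attention layer runs smoothed fictitious play. They use full-information feedback, put regret in the objective, and obtain equilibrium for time-averaged play.

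**Learning in (Markov) Zero-sum Games** Hand-designed uncoupled algorithms converge in the last iterate under bandit feedback (Cai et al., 2023), now at rate $\tilde O(t^{-1/4})$ (Fiegel et al., 2025; 2026; Zhang, 2026). These rates are faster than ours, but we do not get to choose the algorithm. Abe et al. (2026) analyze Thompson sampling with central control and observed actions. Our entropy bonus is the reward transformation of Perolat et al. (2021) with a uniform reference policy.

**Repeated Games** A player who observes payoffs can asymptotically guarantee the value of an unknown game (Baños, 1968; Megiddo, 1980). This does not describe how optimal players behave, and they may release information slowly (Mertens & Zamir, 1976; Kyle, 1985). Kalai & Lehrer (1993) prove convergence to equilibria of the repeated game when players know their payoffs and observe actions. That players with little influence act myopically is a known principle (Al-Najjar & Smorodinsky, 2000; Pai et al., 2014). There, low influence comes from a large population or from the signal structure. Here we derive it from optimality, by combining a Russo-type derivative formula (Russo, 1981), an envelope argument (Milgrom & Segal, 2002), and the device of randomizing the amount of information (Montanari, 2008).

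## 3 PRELIMINARY

### 3.1 TWO-PLAYER ZERO-SUM GAME

The action sets $\mathcal A,\mathcal B$ have at most $N\ge2$ elements. Rewards lie in a finite set $\mathcal R\subset[0,1]$ of size $m$. A game $G$ assigns to each pair $(a,b)$ a distribution on $\mathcal R$ with mean $A_G(a,b)$. The duality gap of mixed actions $(x,y)$ is
$$\mathrm{Gap}_G(x,y)=\max_a(A_Gy)_a-\min_b(x^\top A_G)_b .$$
Let $\mathcal H$ denote Shannon entropy and define
$$f_G(x,y)=x^\top A_Gy+\tau\mathcal H(x)-\tau\mathcal H(y).$$
Unless stated otherwise, $0<\tau\le1$. Then $f_G$ has a unique saddle point $z_G^*=(x_G^*,y_G^*)$, the logit equilibrium. Its value $v_G$ satisfies
$$f_G(x_G^*,y)=v_G+\tau\,\mathrm{KL}(y\|y_G^*),\qquad f_G(x,y_G^*)=v_G-\tau\,\mathrm{KL}(x\|x_G^*).\tag{1}$$

### 3.2 IN-CONTEXT LEARNING

**Interaction** A hidden game $G$ is drawn from an arbitrary prior $\Lambda$ and played for $T$ rounds. In round $t$, the players independently draw $a_t\sim x_t$ and $b_t\sim y_t$, and $G$ generates a reward $r_t$.

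The max player reads a token $o_t$, which equals $r_t$ except that, with probability $p_x$, it is replaced by a uniformly random token. The min player reads a token $o'_t$ with replacement probability $p_y$. Replacements are independent, and $p_x,p_y\in[0,1/2]$. The case $p_x=p_y=0$ is ordinary bandit feedback.

The players' algorithms are maps $\sigma,\pi$ with
$$x_t=\sigma(a_1,o_1,\dots,a_{t-1},o_{t-1}),\qquad y_t=\pi(b_1,o'_1,\dots,b_{t-1},o'_{t-1}).$$
Write $z_t=(x_t,y_t)$, and let $P_{\sigma,\pi}$ be the law of the trajectory $(G,(a_t,b_t,o_t,o'_t)_{t\le T})$.

**Self-play Pre-training** Pre-training solves
$$V=\max_\sigma\min_\pi J(\sigma,\pi),\qquad J(\sigma,\pi)=\mathbb E_{\sigma,\pi}\sum_{t=1}^Tf_G(x_t,y_t).\tag{2}$$
This is undiscounted self-play with training reward $r_t-\tau\log x_t(a_t)+\tau\log y_t(b_t)$. The bonus never appears in a context.

A saddle point $(\sigma^*,\pi^*)$ exists, and it is unique when $p_x,p_y>0$ (Lemma F.1). We write $P^*,\mathbb E^*$ for its trajectory law and expectation. A pair $(\hat\sigma,\hat\pi)$ is an *$\epsilon$-solution* if $\min_\pi J(\hat\sigma,\pi)\ge V-\epsilon$ and $\max_\sigma J(\sigma,\hat\pi)\le V+\epsilon$.

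**Learning Objective** We want $\mathrm{Gap}_G(z_t)$ to be small in the game actually drawn. We also track the regrets
$$\mathrm{Reg}^x_t=\max_u\sum_{s\le t}[f_G(u,y_s)-f_G(x_s,y_s)],\qquad \mathrm{Reg}^y_t=\max_u\sum_{s\le t}[f_G(x_s,y_s)-f_G(x_s,u)].$$

### 3.3 ALGORITHMS INDUCED BY TRANSFORMERS

A causal Transformer with a softmax output induces an algorithm as above, and our results apply to any architecture that solves (2) accurately. Transformers can represent the solution. Embed each triple (round, action, token) as a one-hot vector, after a start token. Uniform attention then separates all histories, and a wide ReLU layer interpolates the finitely many required logits. This construction has exponential width. We make no claim about the smallest adequate model or the cost of training it.

## 4 MAIN RESULTS

### 4.1 OPTIMAL MODELS HAVE SMALL TOTAL INFLUENCE

Let $\sigma^{s,c}$ be the algorithm that runs $\sigma^*$ with its round-$s$ token overwritten by $c$.

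**Definition 4.1 (Influence)** *The influence $I^x_s$ is the average over tokens $c$ of $\mathrm{KL}(P_{\sigma^{s,c},\pi^*}\|P^*)$. Define $I^y_s$ symmetrically, and let $I_s=I^x_s+I^y_s$.*

**Theorem 4.1** *For every prior and all $p_x,p_y>0$,*
$$-(1-p_x)\frac{\partial V}{\partial p_x}=\tau\sum_{s=1}^TI^x_s,\qquad (1-p_y)\frac{\partial V}{\partial p_y}=\tau\sum_{s=1}^TI^y_s .$$
*If $(p_x,p_y)$ is uniform on $[p,2p]^2$, where $0<p\le1/4$, then $\mathbb E\sum_sI_s\le 8N\log(eT)/(\tau^2p)$.*

Each player can secure the value of the hidden game up to a logarithmic total loss at every noise level. So $V$ barely depends on the noise, and the identity forces the influences to be small.

### 4.2 IN-CONTEXT LEARNING CAPABILITY IN ZERO-SUM GAMES

**Theorem 4.2** *Fix any prior $\Lambda$, any $T$, and $0<p\le1/4$. Draw $(p_x,p_y)$ uniformly from $[p,2p]^2$, and let the players use the solution of (2) for these noise levels. Put*
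$$\varepsilon_t=\frac{100\,d\,(2+\log N)\,(m/p)^{3/2}\log(eT)}{\tau\,t^{1/6}},\qquad d=N .$$
*For every $t\le T$, with expectations over the noise levels, the game and the play,*

1. $\mathbb E[\mathrm{Reg}^x_t+\mathrm{Reg}^y_t]\le t\,\varepsilon_t$;
2. $\frac1t\sum_{s\le t}\mathbb E\,\mathrm{Gap}_G(z_s)\le2\tau\log N+\sqrt{\varepsilon_t/\tau}$;
3. $\mathbb E\,\mathrm{Gap}_G(z_T)\le2\tau\log N+2\sqrt{\varepsilon_T/\tau}$.

*In particular, $\tau=T^{-1/24}$ gives $\mathbb E\,\mathrm{Gap}_G(z_T)=\tilde O\big(\sqrt N\,(m/p)^{3/4}\,T^{-1/24}\big)$.*

The constants do not depend on the prior. Part 2 averages the gaps of the policies actually played, so it is stronger than a bound for an averaged policy. By Markov's inequality, each bound holds for 99% of noise levels at the cost of a factor 100. The noise may also vanish: $p=\Theta(T^{-1/18})$ and $\tau=T^{-1/48}$ give a gap of $\tilde O(T^{-1/48})$.

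The idea of the proof is that an opponent with small influences reacts slowly. A player with large regret could then collect part of it on a few random rounds of a short block, and afterwards switch to a safe algorithm. This would contradict optimality.

**Corollary 4.1** *Fix $p_x,p_y>0$. In every round, the expected gap of an $\epsilon$-solution exceeds that of the exact solution by at most $5\sqrt{\epsilon/\tau}$.*

Each condition defining an $\epsilon$-solution involves one model, so the two models may come from separate training runs.

**Remark 4.1** *Equilibrium labels are not a general substitute for rewards. Take $a,b\in\{\pm1\}$ and Bernoulli rewards with mean $\frac12+\frac14(ab-\alpha b-\beta a)$, where $\alpha,\beta\in\{\pm\frac12\}$ are independent and uniform. The equilibrium has $\mathbb Ea=\alpha$ and $\mathbb Eb=\beta$. Under uniform play, the max player's history is independent of $\alpha$, and the min player's is independent of $\beta$. The log-loss-optimal label predictors for uniform contexts therefore play uniformly forever, with gap $1/4$.*

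For finitely many tasks, a different argument needs neither noise nor random noise levels.

**Theorem 4.3** *Fix a finitely supported prior, $\tau\in(0,1]$, and any $p_x,p_y\in[0,1/2]$. For each $T$, take any saddle point of (2). As $T\to\infty$,*
$$\frac1T\sum_{t\le T}\mathbb E^*\|z_t-z_G^*\|_1=O(1/\log T),\qquad \mathbb E^*\|z_T-z_G^*\|_1\to0 .$$
*Hence $\limsup_T\mathbb E^*\mathrm{Gap}_G(z_T)\le2\tau\log N$.*

### 4.3 NECESSITY OF THE ENTROPY BONUS

**Theorem 4.4** *Let $\tau=0$. There are a prior on two $2\times2$ games and an absolute constant $c>0$ such that the following holds for all $T$ and all $p_x,p_y\in[0,1/2]$. If $\max_{\sigma'}J(\sigma',\pi)\le V+\sqrt T/32$, then for every $\sigma$,*
$$\mathbb E_{\sigma,\pi}\mathrm{Gap}_G(z_t)\ge c\qquad\text{for all }t\le\sqrt T/16 .$$

By contrast, for fixed $\tau,p>0$, Theorem 4.2 gives an average gap of $O(\tau)$ in these games within $O(\log^6T)$ rounds.

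**Remark 4.2** *At $\tau=0$ an exact solution can also fail forever. In matching pennies, add a payoff-irrelevant bit to the max player's action. Drawing this bit uniformly and playing it as the next round's move is optimal, yet the gap is at least $1/2$ in every round after the first.*

### 4.4 EXTENSION TO MARKOV ZERO-SUM GAMES

Let each round be an episode of length $H$ in a hidden Markov game with $S$ states and at most $n\ge2$ actions per player. The normalized return lies in $\mathcal R$ and is seen at the end of the episode.

Before each episode, a model samples a *plan*, which assigns an action to every state sequence $(s_1,\dots,s_h)$ with $h\le H$. Its token records its own state-action path and the return, and is subject to uniform replacement as before. Entropies and gaps refer to distributions over plans. Thus the gap allows every deviation that depends on the observed states and the deviator's own actions.

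**Theorem 4.5** *For every prior over such games, Theorem 4.2 and Corollary 4.1 hold with*
$$d=n^H,\qquad \log N=HS^H\log n,\qquad m=(Sn)^H|\mathcal R| .$$

No irreducibility or reachability assumption is needed, but the constants are exponential in $H$.

## 5 CONCLUSION

Entropy-regularized self-play forces equilibrium learning to appear in context, with no teacher, although the objective never mentions the equilibrium of the hidden game. Our guarantees concern accurate solutions of the population objective and hold in expectation over the prior. We do not expect the exponent $1/24$ to be sharp. It remains open to remove the noise for general priors and to obtain polynomial bounds on model size and in the episode length.

## REFERENCES

- Abe, Ariu, Wang (2026). Thompson sampling for learning in zero-sum games. arXiv:2610.18899.
- Al-Najjar, Smorodinsky (2000). Pivotal players and the characterization of influence. *J. Econ. Theory*.
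- Anonymous (n.d.). Provable strategic in-context learning of Transformers. Manuscript.
- Baños (1968). On pseudo-games. *Ann. Math. Statist.*
- Cai, Luo, Wei, Zheng (2023). Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback. *NeurIPS*.
- Duan et al. (2016). RL²: Fast reinforcement learning via slow reinforcement learning. arXiv:1611.02779.
- Fiegel, Ménard, Kozuno, Valko, Perchet (2025). The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. *ICML*.
- Fiegel, Ménard, Kozuno, Valko, Perchet (2026). Optimal last-iterate convergence in matrix games with bandit feedback using the log-barrier. arXiv:2604.15242.
- Kalai, Lehrer (1993). Rational learning leads to Nash equilibrium. *Econometrica*.
- Kyle (1985). Continuous auctions and insider trading. *Econometrica*.
- Laskin et al. (2023). In-context reinforcement learning with algorithm distillation. *ICLR*.
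- Lee et al. (2023). Supervised pretraining can learn in-context reinforcement learning. *NeurIPS*.
- Lin, Bai, Mei (2024). Transformers as decision makers. *ICLR*.
- Megiddo (1980). On repeated games with incomplete information played by non-Bayesian players. *Int. J. Game Theory*.
- Mertens, Zamir (1976). The normal distribution and repeated games. *Int. J. Game Theory*.
- Milgrom, Segal (2002). Envelope theorems for arbitrary choice sets. *Econometrica*.
- Montanari (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*
- Pai, Roth, Ullman (2014). An anti-folk theorem for large repeated games with imperfect monitoring. arXiv:1402.2801.
- Park, Ozdaglar (2026). Training with (swap) regret loss in a single-layer self-attention model. arXiv:2607.23333.
- Perolat et al. (2021). From Poincaré recurrence to convergence in imperfect information games. *ICML*.
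- Russo (1981). On the critical percolation probabilities. *Z. Wahrsch. Verw. Gebiete*.
- Shi, Yang, Yang, Shen (2024). Transformers as game players. arXiv:2410.09701.
- Zhang (2026). Fast last-iterate convergence in zero-sum Markov games with bandit feedback. arXiv:2610.05968.

## A PROOF OF THEOREM 4.1

**Conventions** We drop the subscript $G$. Statements about the max player have symmetric versions, obtained by replacing $A$ with $1-A^\top$.

Besides the replacement noise, Appendices A, B and F use only two properties of the feedback. First, each token alphabet has at most $m$ elements. Second, a player who samples from a full-support distribution $w$ can form a vector $\hat\ell\ge0$ from its action and token such that, for every game and opposing action $b$,
$$\mathbb E\,\hat\ell(a')=\text{const}-A(a',b),\qquad \mathbb E\langle w,\hat\ell^2\rangle\le4d.\tag{3}$$
Here the constant does not depend on $a'$, and $d\ge2$. In matrix games, (3) holds with $d=N$ for
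$$\hat\ell(a')=\frac{\mathbf 1\{a'=a\}(1-o)}{(1-p_x)w(a)} .$$
Throughout, we set
$$R=\frac{2d\log(eT)}\tau\ge\frac4\tau,\qquad \kappa=2+\log N,\qquad\Gamma=\frac mp,\qquad \bar v=\mathbb E\,v_G .$$

**Proof:** **Step 1** Fix the algorithms at $(\sigma^*,\pi^*)$, and give the max player's round-$s$ token its own replacement probability $p_{x,s}$. Then $J$ is affine in $p_{x,s}$. At $p_{x,s}=1$ the token is uniform and independent of the past, so $J$ equals the average over $c$ of $J(\sigma^{s,c},\pi^*)$. By Lemma F.1,
$$(1-p_x)\frac{\partial J}{\partial p_{x,s}}=\operatorname{avg}_cJ(\sigma^{s,c},\pi^*)-V=-\tau I^x_s .$$
Summing over $s$ gives $(1-p_x)\,\partial J/\partial p_x=-\tau\sum_sI^x_s$.

**Step 2** Fix $p_y$. Let $J_q$, $V_q$ and $(\sigma_q,\pi_q)$ be the objective, value and solution at $p_x=q$. The saddle inequalities give
$$(J_{q'}-J_q)(\sigma_q,\pi_{q'})\le V_{q'}-V_q\le(J_{q'}-J_q)(\sigma_{q'},\pi_q).$$
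The objective is a polynomial in $q$ whose coefficients are continuous in $(\sigma,\pi)$. The solution is continuous in $q$ by Lemma F.1. Dividing by $q'-q$ and letting $q'\to q$ shows that $V$ is continuously differentiable, with the derivative computed in Step 1.

**Step 3** Lemma F.4 gives $|V-T\bar v|\le R$ at every noise level. Since $0\le\tau\sum_sI_s^x\le-\partial V/\partial p_x$, averaging over $p_x\in[p,2p]$ yields $\mathbb E\sum_sI^x_s\le2R/(\tau p)$. Adding the min player's bound gives
$$\mathbb E\sum_sI_s\le\frac{4R}{\tau p}\le\frac{R^2}p.\tag{4}$$
With $d=N$, the first inequality is the stated bound. $\square$

## B PROOF OF THEOREM 4.2

In the next two lemmas, fix $p_x,p_y\in[p,2p]$. Let $\mathcal F_s$ be generated by $G$, the trajectory before round $s$, and $(a_s,b_s)$. Let $q_s$ be the conditional law of $(o_s,o'_s)$ given $\mathcal F_s$. Because of the replacement noise, every token pair has $q_s$-probability at least $\Gamma^{-2}$.

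**Lemma B.1** *Let $s<t$. Let $\phi$ be $f(x_t,y_t)$ or $f(u,y_t)$, where $u$ is $\mathcal F_s$-measurable. Put*
$$g_s(c,c')=\mathbb E^*[\phi\mid\mathcal F_s,\ o_s=c,\ o'_s=c'],\qquad\Delta_s=\max g_s-\min g_s .$$
*Then $\mathbb E^*\Delta_s^2\le32\kappa^2m\Gamma^2I_s$.*

**Proof:** Let $Q_{c,c'}$ be the law under $P^*$ of the rounds after $s$, given $\mathcal F_s$ and the tokens $(c,c')$. Let
$$k^x=\max_{c,\tilde c,c'}\mathrm{KL}(Q_{c,c'}\|Q_{\tilde c,c'}).$$
The laws $P_{\sigma^{s,c},\pi^*}$ and $P^*$ agree through round $s$. Given actual tokens $(\tilde c,c')$, their continuations are $Q_{c,c'}$ and $Q_{\tilde c,c'}$. The chain rule gives
$$I^x_s=\mathbb E^*\sum_{\tilde c,c'}q_s(\tilde c,c')\operatorname{avg}_c\mathrm{KL}(Q_{c,c'}\|Q_{\tilde c,c'})\ge\frac{\mathbb E^*k^x}{m\Gamma^2}.\tag{5}$$

Fix $c'$. Write $x_t^c$ and $\phi^c$ for $x_t$ and $\phi$, viewed as functions of the later rounds when $o_s=c$. Then
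$$|g_s(c,c')-g_s(\tilde c,c')|\le\mathbb E_{Q_{c,c'}}|\phi^c-\phi^{\tilde c}|+\big|\mathbb E_{Q_{c,c'}}\phi^{\tilde c}-\mathbb E_{Q_{\tilde c,c'}}\phi^{\tilde c}\big| .$$
The chain rule also gives $\mathbb E_{Q_{c,c'}}\mathrm{KL}(x_t^c\|x_t^{\tilde c})\le k^x$. By Lemma F.5 and Jensen's inequality, the first term is at most $(2\kappa+2^{-1/2})\sqrt{k^x}$. The range of $f$ has length at most $1+2\log N$, so Pinsker's inequality bounds the second term by $(1+2\log N)\sqrt{k^x/2}$. Their sum is at most $4\kappa\sqrt{k^x}$.

Changing the min player's token costs at most $4\kappa\sqrt{k^y}$ in the same way. Hence $\Delta_s^2\le32\kappa^2(k^x+k^y)$. Now apply (5) and its symmetric version. $\square$

**Lemma B.2** *Let $B=\{t_0+1,\dots,t_0+K\}\subseteq\{1,\dots,T\}$. Let the mixed action $u$ be any function of $G$ and the first $t_0$ rounds. Then*
$$\mathbb E^*\sum_{t\in B}[f(u,y_t)-f(x_t,y_t)]\le3R\Gamma\sqrt K+K\eta,\qquad\eta=10\kappa\Gamma\sqrt m\sum_{s\in B}\sqrt{I_s}.$$

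**Proof:** **Step 1: a deviation.** Put $\delta=1/(\Gamma\sqrt K)$. The max player keeps a record and obtains $x_t$ by applying $\sigma^*$ to it. Before the block it plays $x_t$ and records the truth. In each round of the block, it tosses a private coin with heads probability $\delta$.

- On tails, it plays $x_t$ and records its true action and token.
- On heads, it plays one step of the safe learner of Lemma F.3, which receives the true feedback. In the record it enters a fictitious action drawn from $x_t$ and a uniformly random token.

After the block it runs a fresh safe learner. The deviation uses neither $G$ nor $u$. Let $\mathbb E^\delta$ denote expectation when it faces $\pi^*$.

**Step 2: the policies barely change.** Consider the trajectory formed by $G$, the record, and the min player's history, up to the end of the block. Given its past, its action pair in round $s$ has law $x_s\otimes y_s$ whatever the coin shows. So the coin is independent of $\mathcal F_s$. Given $\mathcal F_s$, the token pair has law $(1-\delta)q_s+\delta q'_s$, where $q'_s$ is its conditional law on heads.

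The likelihood ratio with respect to $P^*$ through round $s$ is therefore
$$Z_s=\prod_{i=t_0+1}^s(1+\delta\xi_i),\qquad\xi_i=\frac{q'_i(o_i,o'_i)}{q_i(o_i,o'_i)}-1 .$$
We have $\mathbb E^*[\xi_i\mid\mathcal F_i]=0$ and $\mathbb E^*[\xi_i^2\mid\mathcal F_i]\le\Gamma^2$. Thus $\mathbb E^*Z_s^2\le(1+1/K)^K\le e$.

For $t\in B$ and either choice of $\phi$ in Lemma B.1, telescoping $Z_{t-1}-1$ gives
$$\mathbb E^\delta\phi-\mathbb E^*\phi=\delta\sum_{s=t_0+1}^{t-1}\mathbb E^*[Z_{s-1}\xi_s\phi]=\delta\sum_{s=t_0+1}^{t-1}\mathbb E^*\big[Z_{s-1}\langle q'_s-q_s,g_s\rangle\big].$$
The inner product is at most $\Delta_s$ in absolute value. By Cauchy–Schwarz, Lemma B.1 and $\sqrt{32e}<10$,
$$|\mathbb E^\delta\phi-\mathbb E^*\phi|\le\delta\eta.\tag{6}$$

**Step 3: the deviation cannot profit.** Before the block, the deviation and $\sigma^*$ earn the same. In the block, Lemma F.3 and (6) show that the deviation earns at least
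$$\mathbb E^\delta\sum_{t\in B}[(1-\delta)f(x_t,y_t)+\delta f(u,y_t)]-R\ \ge\ \mathbb E^*\sum_{t\in B}[(1-\delta)f(x_t,y_t)+\delta f(u,y_t)]-K\delta\eta-R .$$
After the block, the deviation earns at least $(T-t_0-K)\bar v-R$, while $\sigma^*$ earns at most $(T-t_0-K)\bar v+R$ (Lemma F.4). By Lemma F.2, the deviation earns at most $V$ in total. Hence
$$\delta\,\mathbb E^*\sum_{t\in B}[f(u,y_t)-f(x_t,y_t)]\le3R+K\delta\eta .$$
Divide by $\delta$. $\square$

Let $\mathrm{Gap}^\tau(x,y)=\max_uf(u,y)-\min_uf(x,u)$. Let $\bar z=(\bar x,\bar y)=\frac1T\sum_{t\le T}z_t$. This average is used only in the analysis.

**Lemma B.3** *For any noise levels and any saddle point,*
$$\tau\,\mathbb E^*[\mathrm{KL}(\bar x\|x_T)+\mathrm{KL}(\bar y\|y_T)]\le\mathbb E^*\mathrm{Gap}^\tau(\bar z).$$

**Proof:** The max player can compute $\bar x$ before acting in round $T$. Apply Lemma F.1 to the algorithm that follows $\sigma^*$ but plays $\bar x$ in that round. This gives
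$$\tau\,\mathbb E^*\mathrm{KL}(\bar x\|x_T)=\mathbb E^*[f(x_T,y_T)-f(\bar x,y_T)].$$
Add the symmetric identity, and use $f(x_T,\bar y)-f(\bar x,y_T)\le\mathrm{Gap}^\tau(\bar z)$. $\square$

**Proof:** [Proof of Theorem 4.2] **Part 1.** Split the first $t$ rounds into $\lfloor t/K\rfloor$ blocks of length $K=\lceil t^{1/3}\rceil$. The leftover rounds contribute at most $\kappa K$ to the regret.

Let $\bar y_j$ be the mean of $y_s$ over block $j$. Let $u_1,u_2,\dots$ be the iterates of Lemma F.3 for the exact losses $\ell_j=\mathbf 1-A\bar y_j$, whose entries lie in $[0,1]$. Then $u_j$ depends only on $G$ and earlier blocks. Since $f(u,y)-f(u_j,y)$ is affine in $y$, inequality (9) gives, on every trajectory and for all $u$,
$$\sum_j\sum_{s\in\text{block }j}[f(u,y_s)-f(u_j,y_s)]\le\frac{K\log(eT)}{2\tau}\le KR .$$
Apply Lemma B.2 to block $j$ with comparator $u_j$, sum over $j$, and use Cauchy–Schwarz:
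$$\mathbb E^*\mathrm{Reg}^x_t\le\kappa K+KR+\frac{3R\Gamma t}{\sqrt K}+10\kappa\Gamma K\Big(mt\sum_sI_s\Big)^{1/2}.$$
Now average over the noise levels. By (4) and Jensen's inequality, the last term becomes at most $10\kappa R\Gamma^{3/2}K\sqrt t$. Since $t^{1/3}\le K\le2t^{1/3}$, $R\ge4$, $\kappa\ge2$ and $\Gamma\ge4$,
$$\mathbb E\,\mathrm{Reg}^x_t\le25\kappa R\Gamma^{3/2}t^{5/6}=t\varepsilon_t/2 .$$
The same bound holds for the min player.

**Part 2.** Let $D_s=\mathrm{KL}(x_s\|x^*)+\mathrm{KL}(y_s\|y^*)$. By (1),
$$\tau\sum_{s\le t}D_s=\sum_{s\le t}[f(x^*,y_s)-f(x_s,y^*)]\le\mathrm{Reg}^x_t+\mathrm{Reg}^y_t .$$
Lemma F.5 and Pinsker's inequality give $\mathrm{Gap}(z_s)\le2\tau\log N+\sqrt{D_s}$. Conclude by Jensen's inequality and Part 1.

**Part 3.** Since $f$ is concave-convex, $T\,\mathrm{Gap}^\tau(\bar z)\le\mathrm{Reg}^x_T+\mathrm{Reg}^y_T$. So $\mathbb E\,\mathrm{Gap}^\tau(\bar z)\le\varepsilon_T$. Comparing $z_T$ with $\bar z$ through Lemmas B.3 and F.5 gives
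$$\mathbb E\,\mathrm{Gap}(z_T)\le2\tau\log N+\varepsilon_T+\sqrt{\varepsilon_T/\tau}.$$
If $\varepsilon_T\le1$, then $\varepsilon_T\le\sqrt{\varepsilon_T/\tau}$. Otherwise the claim holds because gaps are at most 1. $\square$

**Proof:** [Proof of Corollary 4.1] Put $\alpha=\sqrt{\epsilon/(2\tau)}$. By Lemma F.1 and Pinsker's inequality, $P_{\hat\sigma,\pi^*}$ and $P_{\sigma^*,\hat\pi}$ are within total variation $\alpha$ of $P^*$. Let $F_1,F_2$ be their densities with respect to $P^*$. Then $P_{\hat\sigma,\hat\pi}$ has density $F_1F_2$. Since $(1-F_1F_2)_+\le(1-F_1)_++(1-F_2)_+$, it is within $2\alpha$ of $P^*$.

Let $\hat x_t,x_t$ be the outputs of $\hat\sigma,\sigma^*$ on the same history. Lemma F.1 gives $\mathbb E_{\hat\sigma,\pi^*}\mathrm{TV}(\hat x_t,x_t)\le\alpha$, so $\mathbb E^*\mathrm{TV}(\hat x_t,x_t)\le2\alpha$. The same holds for the min player. Gaps lie in $[0,1]$, so by Lemma F.5 the expected gaps differ by at most $6\alpha\le5\sqrt{\epsilon/\tau}$. $\square$

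## C PROOF OF THEOREM 4.3

**Proof:** Constants here may depend on $\Lambda,\tau,N$ but not on $T$. Write $k_t=\mathrm{KL}(y_t\|y^*)$.

**Step 1: a learner with bounded loss.** The set $U=\{x_G^*:G\in\operatorname{supp}\Lambda\}$ is finite, and its elements have all coordinates at least $e^{-1/\tau}/N$. Let $c_0>0$ be a lower bound on the divergence between distinct elements.

Run exponential weights $\omega_t$ over $U$ with rate $\gamma$, starting from uniform weights. In each round, sample $w\sim\omega_t$, play $w$, and give each $u\in U$ the score $\tau\mathcal H(u)-\langle u,\hat\ell_t\rangle$. Let $X_t(u)$ be the score of $u$ minus that of $x^*$. Then $|X_t|\le C_1$ for a constant $C_1$, and $X_t(x^*)=0$. Put
$$\rho_t=f(x^*,y_t)-\sum_u\omega_t(u)f(u,y_t).$$
The potential $\log\sum_u\exp(\gamma\sum_{s\le t}X_s(u))$ starts at $\log|U|$ and stays nonnegative. For $\gamma C_1\le1$, the bound $e^h\le1+h+h^2$ on $[-1,1]$ and (3) give
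$$\mathbb E\sum_t\rho_t\le\frac{\log|U|}\gamma+\gamma C_1^2\,\mathbb E\sum_t(1-\omega_t(x^*)).\tag{7}$$
By (1), Pinsker's inequality and the AM–GM inequality,
$$f(x^*,y_t)-f(u,y_t)=\tau\,\mathrm{KL}(u\|x^*)-(u-x^*)^\top A(y_t-y^*)\ge\frac\tau2\mathrm{KL}(u\|x^*)-\frac{k_t}{2\tau}.$$
Hence $1-\omega_t(x^*)\le\frac2{\tau c_0}(\rho_t+\frac{k_t}{2\tau})$. Choose $\gamma$ so small that also $2\gamma C_1^2/(\tau c_0)\le\tau^2/2$. Then (7) yields $\mathbb E\sum_t\rho_t\le C_0+\frac\tau2\mathbb E\sum_tk_t$, where $C_0=2\gamma^{-1}\log|U|$.

Since $f(x^*,y_t)=v_G+\tau k_t$, this learner, started in round $t$, earns at least
$$(T-t+1)\bar v+\frac\tau2\mathbb E\,S_t-C_0,\qquad S_t=\sum_{s=t}^Tk_s.\tag{8}$$
Enlarge $C_0$ to cover the min player's learner too. The proof of Lemma F.4 then works with $C_0$ in place of $R$.

**Step 2: change of measure.** Let $Q_t$ be the trajectory law when the max player switches from $\sigma^*$ to this learner in round $t$. By (8) and Lemmas F.1, F.2 and F.4,
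$$\mathrm{KL}(Q_t\|P^*)+\tfrac12\mathbb E_{Q_t}S_t\le C_2:=2C_0/\tau .$$
Let $M=T^{1/3}$ and $E_t=\{k_t>1/M,\ S_t\le M\}$. The variable $k_t$ has the same law under $Q_t$ and $P^*$. So Markov's inequality gives
$$P^*(k_t>1/M)\le Q_t(E_t)+2C_2/M .$$
On any trajectory, at most $M^2$ of the events $E_t$ occur, as one sees by evaluating $S_t$ at the first of them. The Donsker–Varadhan inequality $\mathbb E_Qh\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^h$ gives
$$Q_t(E_t)\log M\le C_2+MP^*(E_t).$$
Averaging over $t$, we get $\frac1T\sum_tQ_t(E_t)\le(C_2+1)/\log M$. Pinsker's inequality now yields $\frac1T\sum_t\mathbb E^*\|y_t-y^*\|_1=O(1/\log T)$. The bound for $x_t$ is symmetric.

**Step 3: the last round.** Step 2 implies $\mathbb E^*\|\bar z-z^*\|_1\to0$. For each of the finitely many games, $\mathrm{Gap}^\tau$ is bounded and continuous, and it vanishes at $z^*$. So $\mathbb E^*\mathrm{Gap}^\tau(\bar z)\to0$, and Lemma B.3 gives $\mathbb E^*\|z_T-\bar z\|_1\to0$. The gap bound follows from Lemma F.5. $\square$

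## D PROOF OF THEOREM 4.4

**Proof:** Let $\theta$ be uniform on $\{1,2\}$. For $a\in\{1,2\}$ and $b\in\{0,1\}$, let the reward be Bernoulli with mean $\frac12-\frac b4\mathbf 1\{a\ne\theta\}$. Then $\mathbb E\,\mathrm{Gap}(z_t)=P(a_t\ne\theta)/4$. Call $T/2-J$ the max player's *loss*.

Suppose first that the min player independently plays $b=1$ with probability $\beta=T^{-1/2}$. Given the max player's action, its token is Bernoulli with mean $\frac12$ in one game and $\frac12-(1-p_x)\beta/4$ in the other. The divergence per round is at most $(\beta/4)^2/(3/16)=\beta^2/3$. So the laws of its history in the two games are within total variation $\sqrt{1/6}<1/2$. Every algorithm therefore has $P(a_t\neq\theta)\ge1/4$ in every round, and $V\le T/2-\sqrt T/16$.

Consequently, every algorithm loses at least $\sqrt T/32$ against the $\pi$ of the theorem.

Fix $e_0\in(0,1/2)$ whose binary entropy $h_0$ is less than $2^{-16}$. Suppose that $P_{\sigma,\pi}(a_t\ne\theta)\le e_0$ for some $t\le\sqrt T/16$. Follow $\sigma$ through round $t$. Then run exponential weights with rate $\gamma$ and the estimator (3), starting from the distribution $w$ with $w(a_t)=1-e_0$.

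We have $\mathbb E\log(1/w(\theta))\le h_0$, and action $\theta$ incurs no loss. The usual exponential-weights bound limits the expected loss after round $t$ to
$$\frac{h_0}\gamma+\frac\gamma2\sum_s\mathbb E\langle w_s,\hat\ell_s^2\rangle\le\frac{h_0}\gamma+4\gamma T .$$
With the best $\gamma$, the total loss is at most $t/4+4\sqrt{h_0T}<\sqrt T/32$, a contradiction. So $c=e_0/4$ works. $\square$

## E PROOF OF THEOREM 4.5

**Proof:** Treat plans as actions. The values of $N$ and $m$ bound the numbers of plans and tokens, so it suffices to verify (3).

For a path $\zeta=(s_1,a_1,\dots,s_H,a_H)$, let $\chi_a(\zeta)$ indicate that plan $a$ prescribes the actions of $\zeta$. Fix the game and the opposing plan $b$. Before replacement, the token $(\zeta,r)$ has probability $\chi_a(\zeta)\nu(\zeta,r)$. Here $\nu$ is the probability of these states and this return when the action sequence of $\zeta$ is played unconditionally. In particular, $\sum_{\zeta,r}\nu(\zeta,r)\le n^H$.

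Put $w(\zeta)=\sum_aw(a)\chi_a(\zeta)>0$. After playing $a\sim w$ and reading $(\zeta,r)$, set
$$\hat\ell(a')=\frac{\chi_a(\zeta)\chi_{a'}(\zeta)(1-r)}{(1-p_x)\,w(\zeta)}.$$
If $m_x$ is the size of the token alphabet, then
$$\mathbb E\,\hat\ell(a')=\sum_{\zeta,r}\chi_{a'}(\zeta)(1-r)\Big[\nu(\zeta,r)+\frac{p_x}{(1-p_x)m_x}\Big].$$
The first part of this sum equals $1-A(a',b)$. The second does not depend on $a'$, because every plan is consistent with exactly $S^H$ paths. Finally,
$$\mathbb E\langle w,\hat\ell^2\rangle\le4\sum_{\zeta,r}\Big[(1-p_x)\nu(\zeta,r)+\frac{p_x}{m_x}\Big]\le4n^H.\qquad\square$$

## F AUXILIARY LEMMAS

These lemmas use standard arguments. The learner in Lemma F.3 is a variant of the regularized EXP3 algorithm of Fiegel et al. (2025).

**Lemma F.1** *Problem (2) has a saddle point. For any saddle point and any $\sigma$,*
$$V-J(\sigma,\pi^*)=\tau\,\mathrm{KL}(P_{\sigma,\pi^*}\|P^*)=\tau\,\mathbb E_{\sigma,\pi^*}\sum_t\mathrm{KL}(\sigma_t\|\sigma_t^*),$$
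*where $\sigma_t,\sigma^*_t$ are the two algorithms' outputs on the current history. If $p_x,p_y>0$, the saddle point is unique, has full support, and is continuous in $(p_x,p_y)$.*

**Proof:** Parametrize $\sigma$ in sequence form: $\mu(D,a)$ is the product of its action probabilities along the history $D$ and then $a$. These vectors form a polytope. As a function of $\mu$, the objective is linear plus a nonnegative combination of the continuous concave functions
$$-\sum_a\mu(D,a)\log\frac{\mu(D,a)}{\sum_{a'}\mu(D,a')}.$$
Symmetrically, it is convex in the min player's sequence form. The minimax theorem gives a saddle point.

Fix $\pi^*$. Given the max player's history, the conditional law of $G$ and the opposing history does not depend on $\sigma$. The max player therefore faces a finite entropy-regularized decision process whose states are its reachable histories. Backward induction gives a softmax optimizer $\sigma^\circ$. Using $x$ in place of $\sigma^\circ_t$ at a history lowers the optimal continuation value by $\tau\,\mathrm{KL}(x\|\sigma^\circ_t)$. Telescoping and the chain rule prove the identity with $\sigma^\circ$ in place of $\sigma^*$. Since $\sigma^*$ is optimal, induction on history length shows that $\sigma^*=\sigma^\circ$ on all reachable histories.

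With positive noise, every history is reachable, so best responses are unique. Saddle points are interchangeable, so the saddle point is unique too. Continuity follows from uniqueness, compactness, and joint continuity of $J$. $\square$

**Lemma F.2** *Suppose that the max player chooses its mixed actions $\tilde x_t$ using private randomness as well as its history. There is an algorithm $\sigma$ that induces the same trajectory law against $\pi^*$ and satisfies $J(\sigma,\pi^*)\ge\mathbb E\sum_tf(\tilde x_t,y_t)$.*

**Proof:** Let $\sigma$ output the conditional mean of $\tilde x_t$ given the player's history. Given that history, the private randomness is independent of $G$ and of the opposing history. So the trajectory law is unchanged (Kuhn's theorem). Rewards and the opponent's entropies are thus unchanged, and the player's own expected entropy can only increase, by concavity. $\square$

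**Lemma F.3 (Safe learner)** *For vectors $\ell_k\ge0$, let $L_k=\sum_{i\le k}\ell_i$ and $w_k\propto\exp(-L_{k-1}/(\tau k))$. For every mixed action $u$,*
$$\sum_k[\langle w_k-u,\ell_k\rangle+\tau\mathcal H(u)-\tau\mathcal H(w_k)]\le\sum_k\frac{\langle w_k,\ell_k^2\rangle}{2\tau k}.\tag{9}$$
*The safe learner runs this rule with the estimator (3). Suppose that it is used on at most $T$ rounds, each selected before it is played, and let $y_{(k)}$ be the opponent's mixed action in the $k$-th of them. If $u$ is determined by $G$ and the play before the learner starts, then*
$$\mathbb E\sum_k[f(u,y_{(k)})-f(w_k,y_{(k)})]\le R .$$

**Proof:** Let $\Phi_k=\max_w[\tau k\mathcal H(w)-\langle w,L_k\rangle]$, so $\Phi_0=0$. Let $\Phi'_k$ be the same maximum with $L_{k-1}$ in place of $L_k$. It is attained at $w_k$, so $\Phi'_k\le\Phi_{k-1}+\tau\mathcal H(w_k)$. Using $e^{-h}\le1-h+h^2/2$ for $h\ge0$,
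$$\Phi_k-\Phi'_k=\tau k\log\langle w_k,e^{-\ell_k/(\tau k)}\rangle\le-\langle w_k,\ell_k\rangle+\frac{\langle w_k,\ell_k^2\rangle}{2\tau k}.$$
Sum over $k$, and bound the final potential from below by its value at $u$. This proves (9). Taking conditional expectations round by round and using (3) bounds the regret by $\sum_{k\le T}2d/(\tau k)\le R$. $\square$

**Lemma F.4** *A safe learner started after round $t$ earns at least $(T-t)\bar v-R$ in expectation. At any saddle point,*
$$\Big|\mathbb E^*\sum_{s>t}f(x_s,y_s)-(T-t)\bar v\Big|\le R\qquad(0\le t\le T).$$

**Proof:** The first claim is Lemma F.3 with $u=x^*_G$, combined with (1). Either player can switch to its safe learner after round $t$ without changing earlier payoffs, and neither can profit by doing so. $\square$

**Lemma F.5** *For all mixed actions,*
$$|f(x,y)-f(x',y)|\le(2\kappa+2^{-1/2})\sqrt{\mathrm{KL}(x\|x')},$$
$$|\mathrm{Gap}(x,y)-\mathrm{Gap}(x',y')|\le\mathrm{TV}(x,x')+\mathrm{TV}(y,y'),\qquad\mathrm{Gap}\le\mathrm{Gap}^\tau+2\tau\log N .$$

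**Proof:** The last two bounds hold because the entries of $A$ lie in $[0,1]$ and entropies lie in $[0,\log N]$.

For the first, the bilinear term changes by at most $\mathrm{TV}(x,x')\le\sqrt{\mathrm{KL}(x\|x')/2}$. For the entropy, let $F(h)=-\sum_ah_a^2\log h_a^2$ on the nonnegative part of the Euclidean unit ball. The function $s\log^2(e^2/s)$ is increasing and concave on $[0,1]$, so
$$\|\nabla F(h)\|_2^2\le4\sum_ah_a^2\log^2(e^2/h_a^2)\le4\kappa^2 .$$
Hence $|\mathcal H(x)-\mathcal H(x')|\le2\kappa\|\sqrt x-\sqrt{x'}\|_2\le2\kappa\sqrt{\mathrm{KL}(x\|x')}$. $\square$
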